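# A glassy ferromagnet that crystallizes under cluster dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-spin ferromagnet on a random regular hypergraph is a standard model of a liquid that misses its crystal and forms a glass. We ask what happens to it under the Swendsen–Wang algorithm and its single-bond version. For every connectivity of at least four we find two explicit temperatures $T_{cr}<T_{melt}$. We prove that, with high probability, both dynamics need exponential time to mix between these temperatures. They mix in polynomial time above $T_{melt}$ and at every fixed positive temperature below $T_{cr}$. At $T_{cr}$, $\tanh\beta$ equals the XORSAT threshold of the randomly diluted hypergraph. Under the single-bond dynamics, a quenched liquid survives for an exponential time above $T_{cr}$ and magnetizes in a bounded number of sweeps below it. For connectivity four, $T_{cr}\simeq1.04$, well above the glass temperature $0.745$ predicted for spin flips.

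---

Kauzmann suggested that a supercooled liquid may never reach its entropy crisis, because it first ceases to be metastable with respect to the crystal [1]. Such a kinetic spinodal has been observed in finite-dimensional lattice models [2]. Mean-field models seem to leave no room for it. The clearest example is the diluted three-spin ferromagnet of Franz, Mézard, Ricci-Tersenghi, Weigt and Zecchina [3]. Its unmagnetized replica solutions are stable against ferromagnetic fluctuations at all temperatures, and its simulated cooling curves coincide with those of the corresponding spin glass. Rigorous lower bounds on the relaxation time of diluted multi-spin models were given in [4].

These findings concern moves that flip a few spins at a time. A ferromagnet also has a natural cluster dynamics [5], which extends to multi-spin interactions when the search for connected components is replaced by linear algebra [6,7]. It is well known that Gaussian elimination finds the ground state of the model. A cluster dynamics, however, obeys detailed balance at a fixed temperature and only solves equations that the current configuration already satisfies. It is not clear whether it should find the crystal.

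Hangleiter, Ju and Vazirani [7] proved rapid mixing of this dynamics when the interactions are close to those of a pairwise model or its dual. They also proved slow mixing at the first-order point of the fully connected three-spin model. For the Potts model on random regular graphs, the single-bond dynamics is now known to be slow precisely between two uniqueness thresholds of the tree [8,9]. For multi-spin glasses with Poisson connectivities, Zhou, Shutty, Sellke and Jordan [10] showed that solving a random fraction $\tanh\beta$ of the constraints produces a Gibbs sample, provided this fraction is below the XORSAT threshold. None of these results covers the glassy ferromagnet at low temperature.

In this paper we decide between polynomial and exponential mixing of the cluster dynamics, for the fixed-connectivity model of [3], at all positive temperatures except two. The XORSAT threshold, which limits the sampler of [10], turns out to be the point where the liquid crystallizes and mixing becomes fast again. This is a global instability, and the cavity equations of the spin model do not detect it.

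The Hamiltonian is
$$H=-\sum_{e\in E}\sigma_e,\qquad \sigma_A=\prod_{i\in A}\sigma_i ,$$
where each of the $N$ Ising spins lies in $d=k+1\ge4$ of the $M=dN/3$ plaquettes. To generate $E$, give each spin $d$ half-edges and group all half-edges into triples uniformly at random. We discard outcomes with a repeated spin in a plaquette or a repeated plaquette. The remaining event has probability bounded away from zero, so vanishing probabilities may be estimated without this conditioning.

Throughout, *w.h.p.* refers to the choice of $E$, and *overwhelming* probability means at least $1-e^{-cN}$. Positive constants $c,C$ do not depend on $N$. We write
$$t=\tanh\beta,\qquad q=e^{-2\beta},\qquad p=1-q .$$

For a set $\omega\subseteq E$ of *bonds*, let $K(\omega)$ be the group of configurations that satisfy every plaquette of $\omega$. A spin is *frozen* if it equals $+1$ throughout $K(\omega)$. A plaquette $e$ is *implied* if $\sigma_e=1$ throughout $K(\omega\setminus e)$. A *hyperloop* is a nonempty set of plaquettes covering each spin an even number of times. If $\nu(\omega)$ is the dimension over $\mathbb F_2$ of the space spanned by the hyperloops in $\omega$, then $|K(\omega)|=2^{N-|\omega|+\nu(\omega)}$.

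Draw $\sigma$ from the Gibbs measure $\mu$ and make each satisfied plaquette a bond with probability $p$. Given $\omega$, the spins are then uniform on $K(\omega)$, and $\omega$ has law
$$\phi(\omega)\propto p^{|\omega|}q^{M-|\omega|}|K(\omega)|\propto t^{|\omega|}(1-t)^{M-|\omega|}\,2^{\nu(\omega)} .\tag{1}$$
We study two dynamics:

- The *Swendsen–Wang* (SW) dynamics alternately resamples $\omega$ given $\sigma$ and $\sigma$ given $\omega$.
- The *heat-bath* (HB) dynamics updates each plaquette at rate one. The plaquette becomes a bond with probability $p$ if it is implied, and with probability $t<p$ otherwise. Spins are read off by drawing uniformly from $K(\omega)$.

Each step takes polynomial time. Mixing times are in total variation, from the worst initial state.

Two scalar problems determine the thresholds. The first concerns percolation with bond density $\rho$. Put
$$\Psi_\rho(\alpha)=(1-\rho\alpha^2)^d-1+d\rho\alpha^2-\tfrac23 d\rho\alpha^3,\qquad t_{cr}=\inf\Big\{\rho:\max_{0\le\alpha\le1}\Psi_\rho(\alpha)>0\Big\}.\tag{2}$$
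This is the XORSAT threshold of the diluted hypergraph, also known as the optimal erasure threshold of $(3,d)$-regular parity-check codes [11]. For $\rho>t_{cr}$, let $\alpha(\rho)$ be the largest root of
$$\alpha=1-(1-\rho\alpha^2)^k,\tag{3}$$
and set $\psi(\rho)=1-(1-\rho\,\alpha(\rho)^2)^d$.

The second problem is the ferromagnetic cavity equation of [3],
$$x=F(x):=\tanh\big(k\,\mathrm{artanh}(tx^2)\big).$$
It has positive roots exactly when $t$ is at least some $t_{ms}$. With $x_*$ the largest root, put
$$\rho_+(t)=\frac{t(1+x_*)^2}{2(1+tx_*^2)},\qquad t_{melt}=\inf\{t>t_{ms}:\rho_+(t)>t_{cr}\}.\tag{4}$$

**Theorem.** *For every $k\ge3$ one has $t_{ms}\le t_{melt}<t_{cr}$. For fixed $0<\beta<\infty$ the following hold w.h.p.*

*(i) If $t<t_{melt}$, HB mixes in time $O(\ln N)$ and SW in $O(N^2\ln N)$ steps.*

*(ii) If $t_{melt}<t<t_{cr}$, both mixing times are at least $e^{cN}$.*

*(iii) If $t>t_{cr}$, both mixing times are at most $N^C$.*

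*(iv) Start HB from the infinite-temperature state $\omega=\emptyset$, and let $\rho_s=t(1-e^{-s})$. If $t<t_{cr}$, the mean energy per plaquette is $-\rho_s+O(e^{-cN})$ at all times $s\le e^{cN}$. If $t>t_{cr}$, the mean magnetization is at least $\psi(\rho_s)-o(1)$ at any fixed time with $\rho_s>t_{cr}$.*

For $k=3$, numerical solution of (2) and (4) gives $t_{cr}\simeq0.7460$, $t_{melt}\simeq0.6069$ and $\psi>0.99$. The table compares the new temperatures with those computed in [3].

| Kauzmann $T_K$ | glass $T_c$ | $T_{cr}$ | first order $T_{fm}$ | $T_{melt}$ | $T_{ms}$ |
|---|---|---|---|---|---|
| 0.660 | 0.745 | **1.04** | 1.21 | **1.42** | 1.63 |

We begin with some elementary facts about the thresholds. Writing $x=\tanh k\theta$, the cavity equation reads $t=\tanh\theta/\tanh^2k\theta$. The right side decreases and then increases, with its minimum at the solution $\theta_0$ of $\sinh2k\theta=2k\sinh2\theta$. For $t>t_{ms}$ there are thus two positive roots, on either side of $\theta_0$, and $F(x)>x$ exactly between them. The larger root $\theta$ describes the plus state $\langle\cdot\rangle_+$ of the Husimi tree. Its magnetization is $m_*=\tanh d\theta$, which exceeds $m_0:=\tanh d\theta_0$.

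At this root $\sinh2k\theta\ge2k\sinh2\theta\ge4k\theta$. Hence $e^{2k\theta}>8$ and $x_*>7/9$. Since $k\ge3$, it follows that $e^{2k\theta}>1+2e^{2\theta}$. The quantity $\rho_-=t(1-x_*^2)/(1-tx_*^2)$ therefore satisfies
$$k\rho_-=\frac{k(e^{2\theta}-1)}{2\sinh^2k\theta}\le\frac1{x_*(1+e^{-2\theta})}<1 .\tag{5}$$

With $a=\rho\alpha^2$, equation (3) reads $\rho=a/(1-(1-a)^k)^2$. The derivative of the right side has the sign of the increasing function $\sum_{i=0}^{k-1}(1-a)^{-i}-2k$, so (3) has at most two positive roots. Since
$$\partial_\alpha\Psi_\rho=2d\rho\alpha\,[1-(1-\rho\alpha^2)^k-\alpha],$$
a positive maximum of $\Psi_\rho$ is attained at $\alpha(\rho)$. The derivative of this maximum in $\rho$ is $d\alpha(\rho)^3/3$. Moreover
$$2.75/d\le t_{cr}\le3/d .\tag{6}$$
The upper bound follows by taking $\alpha=1$. For the lower bound, $(1-a)^d\le e^{-da}$ compares (2) with its Poisson version, whose threshold is $d\rho/3=0.9179\ldots$ [12].

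The addition formula for $\tanh$ gives, for $u_j\in[0,1)$,
$$\tanh\sum_j\mathrm{artanh}\,u_j\ \ge\ 1-\prod_j(1-u_j),\tag{7}$$
strictly if two of the $u_j$ are positive. Positive roots of (3) are at least $1/k$, so one exists at $\rho=t_{cr}$ by continuity. At $t=t_{cr}$ it satisfies $F(\alpha)>\alpha$ by (7), and hence $t_{ms}<t_{cr}$. Finally, $\rho_+$ is continuous and strictly increasing, and $\rho_+(t)>t$ is equivalent to $2(1-t)x_*^2>(1-x_*)^2$. This holds at $t_{cr}\le3/4$, so $t_{melt}<t_{cr}$.

We use three standard tools. The first is a comparison of spectral gaps, of the kind introduced by Ullrich [13]:
$$(c/N)\,\mathrm{gap}_{HB}\le\mathrm{gap}_{SW}\le\mathrm{gap}_{HB}.\tag{8}$$
The spin and bond versions of SW are positive operators with the same nonzero spectrum. On bonds, the Dirichlet forms of SW and HB are $\mathbb E\,\mathrm{Var}(f|\sigma)$ and $\sum_e\mathbb E\,\mathrm{Var}(f|\omega\setminus e)$. The bonds are independent given $\sigma$, so the Efron–Stein inequality gives the upper bound. For the lower bound,
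$$\mathbb E\,\mathrm{Var}(f|\sigma)\ge\mathbb E\,\mathrm{Var}(f|\sigma,\omega\setminus e)\ge c\,\mathbb E\,\mathrm{Var}(f|\omega\setminus e),$$
because $\sigma_e=1$ with probability at least $1/2$ given $\omega\setminus e$. All states have probability at least $e^{-CN}$, so mixing and relaxation times agree up to a factor $O(N)$. It therefore suffices to study HB.

The second tool is monotonicity. If all copies of HB use the same update times and the same uniform variables, inclusion is preserved. Every copy then contains the set $\xi_s$ of plaquettes whose last update used a variable below $t$, which is independent percolation of density $\rho_s$. For spins we use the Griffiths–Ginibre inequality [14]: in a multi-spin ferromagnet, replacing the couplings $J$ by couplings $J'$ with $|J'|\le J$ cannot increase any $\langle\sigma_A\rangle$.

The third tool is sparsity. For each $\delta>0$ there is $\epsilon>0$ such that w.h.p.
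$$\sum_e(|e\cap S|-1)_+\le(1+\delta)|S|\qquad\text{whenever }|S|\le\epsilon N.\tag{9}$$
To see this, reveal the partners of the half-edges of $S$ one by one. The failure probability is at most $\sum_{s\le\epsilon N}\binom Ns\binom{2ds}{r}(2s/N)^r=o(1)$, where $r=\lfloor(1+\delta)s\rfloor+1$. A hyperloop with $j$ plaquettes covers at most $3j/2$ spins and contributes $2j$ to the sum in (9). Hence w.h.p. all hyperloops have at least $\epsilon_0N$ plaquettes, for some $\epsilon_0>0$.

We turn to the *liquid*. By (1), the bonds are independent with density $t$ as long as no hyperloop is present. The first lemma locates the end of this regime.

**Lemma 1.** *Let $\xi$ consist of $\rho dn/3$ uniformly random disjoint triples of half-edges on $n$ spins, and let $\epsilon>0$. The following hold with probability $1-e^{-cn}$, locally uniformly in $\rho$.*

*(a) If $0<\rho<t_{cr}$, then $\nu(\xi)\le\epsilon n$.*

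*(b) If $t_{cr}<\rho<1$, then $\nu(\xi)>0$. A fraction at least $\alpha(\rho)-\epsilon$ of the unused half-edges belong to frozen spins, and at least $(\psi(\rho)-\epsilon)n$ spins are frozen.*

*Proof.* We use the rank formula of [15, Theorem 1.1]. Consider a random matrix with three ones per row and $n$ columns whose degrees have generating function $D$. Its nullity divided by $n$ converges in probability to
$$\max_{0\le\alpha\le1}\Big[D(1-\alpha^2)-\tfrac13D'(1)(1-3\alpha^2+2\alpha^3)\Big].$$
Given its degrees, $\xi$ is a configuration model, and the degree distribution tends to that with $D(z)=(1-\rho+\rho z)^d$. Changing $o(n)$ rows changes the rank by $o(n)$, so $\nu(\xi)/n\to\max\Psi_\rho$. Exchanging two half-edges changes $\nu$ by at most two, so Azuma's inequality makes linear deviations exponentially unlikely. This proves (a) and the first claim of (b).

Next add the last $\delta n$ triples one at a time, with $\delta\ll\epsilon$, and write $\alpha=\alpha(\rho)$. By the derivative of $\max\Psi_\rho$ computed above, a fraction at least $\alpha^3-\epsilon$ of these steps increase $\nu$. At each step, the spin of each unused half-edge defines a character of the current group $K$. Let $\pi$ be the empirical law of these characters. The trivial character $1$ corresponds to frozen spins.

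Call a step heavy if $\pi(\chi)\ge\epsilon$ for some $\chi\ne1$. At a heavy step the new triple has type $(\chi,\chi,\chi)$ with probability at least $\epsilon^3/2$. Since $\chi^3=\chi$, such a triple freezes at least $\epsilon(1-\rho)n$ further spins. This can happen only a bounded number of times. Hence, with probability $1-e^{-cn}$, at most a fraction $\epsilon$ of the steps are heavy.

A step increases $\nu$ exactly when its three characters multiply to $1$. If the step is not heavy, this has probability at most $\pi(1)^3+3\epsilon+O(1/n)$. By Azuma's inequality, $\pi(1)^3\ge\alpha^3-7\epsilon$ at some step. Frozen spins stay frozen, so $\pi(1)$ later drops by at most $O(\delta)$. As $\epsilon$ is arbitrary, the second claim follows.

For the last claim, divide the spins into groups of size about $\delta n$. Given their number, the triples avoiding one group form a system of the same kind, of density $\rho+O(\delta)$, to which the second claim applies. The other triples are completed with uniformly chosen unused half-edges of that system. A spin of the group is frozen if one of its triples is completed with two frozen spins. By concentration, this happens for a fraction at least $1-(1-\rho\alpha^2)^d-\epsilon$ of the group when $\delta$ is small. A union bound over the groups finishes the proof. ∎

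Call a bond set *$\eta$-loopless* if it has no hyperloop even after any $\eta N$ plaquettes are added. Such a set implies no plaquette.

**Lemma 2.** *For each $\delta>0$ there is $\eta>0$ such that w.h.p. the following holds. If $\nu(\omega)\le\eta N$ and each bond of $\omega$ is deleted independently with probability $\delta$, the remainder is $\eta$-loopless with overwhelming probability.*

*Proof.* For a given added set $A$, there are at most $2^{2\eta N}$ hyperloops in $\omega\cup A$. Each survives with probability at most $(1-\delta)^{(\epsilon_0-\eta)N}$. For small $\eta$, the union bound over hyperloops and over $A$ is exponentially small. ∎

For $t<t_{cr}$, percolation of density $t$ is a thinning of percolation at a slightly larger subcritical density. By Lemmas 1(a) and 2, it is $\eta$-loopless with overwhelming probability. A union bound over updates shows that $\xi_s$ stays $\eta$-loopless up to time $e^{cN}$. Until then no plaquette is implied, and HB started from $\emptyset$ coincides with $\xi_s$.

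Given $\omega$, the mean of $\sigma_e$ is one if $e$ is a bond or is implied, and zero otherwise. The mean magnetization is the fraction of frozen spins. Together with Lemma 1(b) applied to $\xi_s$, this proves (iv).

The second phase is the *crystal*, which we need even where it is only metastable. Let $\mathcal C$ be the set of configurations with magnetization at least $m_0$. Let $P^+$ be the joint law of $(\sigma,\omega)$ conditioned on $\sigma\in\mathcal C$, and let $\phi^+$ be its bond marginal.

**Lemma 3.** *Let $t>t_{ms}$ and $\epsilon>0$. W.h.p. the following events have overwhelming $P^+$-probability.*

*(a) The magnetization is within $\epsilon$ of $m_*$, and the bond density is within $\epsilon$ of $p(1+\langle\sigma_e\rangle_+)/2$.*

*(b) If $\rho_+<t_{cr}$, then $\nu(\omega)\le\epsilon N$.*

*(c) If $\rho_+>t_{cr}$, then $\nu(\omega)>0$ and at least $(m_*-\epsilon)N$ spins are frozen.*

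*Proof.* Give each violated plaquette weight $q$. Consider configurations with magnetization $m$ and empirical law $\pi$ of the spin patterns on plaquettes. Counting assignments of half-edges shows that their expected total weight has exponential rate
$$\tfrac d3\big[\mathsf H(\pi)+\beta\,\pi(\sigma_1\sigma_2\sigma_3-1)\big]-k\,\mathsf H(m),$$
where $\mathsf H(\pi)$ is the entropy of $\pi$ and $\mathsf H(m)$ that of a spin of mean $m$. At fixed $m$ the unique maximizer is
$$\pi\propto(1+t\sigma_1\sigma_2\sigma_3)\prod_{i=1}^3(1+x\sigma_i),\qquad \mathrm{artanh}\,m=\mathrm{artanh}\,x+\mathrm{artanh}(tx^2).\tag{10}$$
The maximum $\Phi_\beta(m)$ satisfies $\partial_m\Phi_\beta=k\,\mathrm{artanh}(tx^2)-\mathrm{artanh}\,x$. This has the sign of $F(x)-x$, so $m_*$ is the unique maximizer on $[m_0,1]$. The derivative also increases with $t$ at fixed $m>0$. Writing $\beta_1$ for the given inverse temperature, we thus have $\Phi_\beta(m_*)-\Phi_\beta(m_0)\ge c_1>0$ for all $\beta\ge\beta_1$.

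Let $Z_{\mathcal C}$ be the total weight of $\mathcal C$, and put $\Delta(\beta)=\Phi_\beta(m_*)-N^{-1}\ln Z_{\mathcal C}$. We claim that $\Delta(\beta_1)\le o(1)$ w.h.p. Since $Z_{\mathcal C}\ge1$ and $m_*\to1$ as $\beta\to\infty$, a large $\beta_2$ makes $\Delta(\beta_2)$ smaller than any given positive number.

Apply Markov's inequality on a grid of mesh $1/N$ in $[\beta_1,\beta_2]$. W.h.p., whenever $\Delta(\beta)\le c_1/2$, magnetizations below $m_0+N^{-1/2}$ are exponentially unlikely under $P^+$. Apart from this event, the constraint $\mathcal C$ does not affect the conditional law in a ball of fixed radius. Almost all such balls are trees, and the Griffiths–Ginibre inequality bounds $\sigma_e$ by its mean under plus boundary conditions. Therefore
$$\Delta'(\beta)=\frac d3\Big(\langle\sigma_e\rangle_+-\frac1M\sum_e\mathbb E^+\sigma_e\Big)\ge-o(1)$$
as long as $\Delta\le c_1/2$. Integrating downwards from $\beta_2$ proves the claim.

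We can now use planting [16]. By the claim and Markov's inequality, it suffices to prove (a)–(c) with overwhelming probability when the hypergraph is reweighted by $Z_{\mathcal C}$. In that ensemble the pattern frequencies concentrate at (10) with $x=x_*$, which gives (a).

Condition on $\sigma$ and on the numbers of plaquettes and bonds of each pattern. The bonds of type $+++$ are then uniformly random disjoint triples on the up spins. The bonds of type $+--$ induce a uniformly random partial matching of the half-edges of the down spins. By (10), the fractions of half-edges used concentrate at $\rho_+$ and $\rho_-$ respectively.

By (5), the graph on the down spins is subcritical. Its cycle space has dimension $o(N)$, with exponential concentration by Azuma's inequality. Every hyperloop induces an even subgraph of this graph. So $\nu(\omega)$ exceeds the value of $\nu$ for the $+++$ bonds by at most that dimension, and Lemma 1(a) gives (b).

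For (c), substitution shows that $\alpha=2x_*/(1+x_*)$ solves (3) at $\rho=\rho_+$, with $1-\rho_+\alpha^2=e^{-2\theta}$. Hence $\psi(\rho_+)\ge1-e^{-2d\theta}=2m_*/(1+m_*)$. Apply Lemma 1(b) to the up spins, whose density is close to $(1+m_*)/2$. ∎

Between the thresholds, $t_{melt}<t<t_{cr}$, *both phases are traps*. Fix $m_1\in(m_0,m_*)$. Let $\mathcal A$ consist of the bond sets without hyperloops, and $\mathcal B$ of those with a hyperloop and at least $m_1N$ frozen spins.

By (1), $\phi(\cdot|\mathcal A)$ is percolation of density $t$ conditioned on $\mathcal A$. No update leaves $\mathcal A$ from an $\eta$-loopless state. The equilibrium flux out of $\mathcal A$ is thus at most $e^{-cN}\phi(\mathcal A)$.

For $\mathcal B$, let $r(\omega)$ be the fraction of $K(\omega)$ lying in $\mathcal C$, so that $\phi(\omega)r(\omega)=\mu(\mathcal C)\phi^+(\omega)$. For $\omega\in\mathcal B$ the mean magnetization on $K(\omega)$ is at least $m_1$, and hence $r(\omega)\ge m_1-m_0$. One can leave $\mathcal B$ only by deleting a bond, which reduces $r$ by at most a factor two. By reversibility, the flux out of $\mathcal B$ is at most
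$$\frac{2M}{m_1-m_0}\,\mu(\mathcal C)\,\phi^+(\mathcal B^c),$$
whereas $\phi(\mathcal B)\ge\mu(\mathcal C)\phi^+(\mathcal B)$. The ratio is exponentially small by Lemma 3(c). The sets $\mathcal A$ and $\mathcal B$ are disjoint, so one of them has measure at most $1/2$. This proves (ii).

For $t<t_{melt}$ *the crystal melts*. Let $X_s$ be HB started from $E$. Choose $t'\in(t,t_{melt})$ with $t'\ne t_{ms}$, and let $p'$ correspond to $t'$. Call $e$ *locally implied* by $\omega$ if no element of $K(\omega\setminus e)$ violates $e$ while having all its down spins within distance $R$ of $e$. Let $W_s$ start from $E$ and follow the HB rule at $t'$, with "locally implied" in place of "implied". We first show that $\nu(W_s)/N$ is small when $R$ is large.

On the plaquettes meeting a ball of radius $R/3$, the process $W$ is dominated by HB for that ball with plus boundary conditions. So for $s\ge2\ln N$ the mean density of $W_s$ is at most $p'(1+\langle\sigma_e\rangle_+)/2+\epsilon_R+o(1)$. Here the plus state is taken at $t'$, and $\epsilon_R\to0$.

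There is also a stationary process $Y_s$, of density $p'(1+\langle\sigma_e\rangle_+)/2+o(1)$ and with $\nu(Y_s)=o(N)$ in probability, such that $Y_s\subseteq W_s$ for all $s\le N$ with probability $1-o(1)$. If $t'<t_{ms}$, this density equals $t'$. We then take independent percolation and use Lemma 1(a).

If $t'>t_{ms}$, we take the heat-bath chain of $\phi^+$ at $t'$ and use Lemma 3(a,b). Only the inclusion needs proof. This chain makes $e$ a bond with probability $p'a/(p'a+1-p')\le p'$, where $a$ is the fraction of $\mathcal C\cap K(Y\setminus e)$ that satisfies $e$. If $e$ is not locally implied, multiplication by the corresponding local element of $K(Y\setminus e)$ shows that $a\le1/2+b$. Here $b$ is the fraction of the same set with magnetization within $O(1/N)$ of $m_0$. The bond probability is then at most $t'+O(b)$. Since $e\notin Y$ with conditional probability at least $1-p'$, Lemma 3(a) makes the mean of $b$ exponentially small. The monotone coupling therefore preserves the inclusion up to time $N$.

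Comparing densities gives $\mathbb E|W_s\setminus Y_s|\le(\epsilon_R+o(1))M$. Moreover $\nu(W_s)\le\nu(Y_s)+|W_s\setminus Y_s|$, so $\nu(W_s)/N$ is small, as claimed.

Now choose $\delta>0$ with $t\le(1-\delta)t'$ and $p\le(1-\delta)p'$, and mark each update independently with probability $\delta$. We can couple $X\subseteq W$ so that $X$ never puts down a bond at a marked update, while $W$ ignores the marks. Once every plaquette has been updated, $X_s$ lies in a $\delta$-thinning of $W_s$. Apply Lemma 2 and let $R\to\infty$ after $N$. This shows that $X_s$ implies no plaquette with probability $1-o(1)$, uniformly in $s\in[2\ln N,3\ln N]$.

An update puts a plaquette in $X_s\setminus\xi_s$ only if that plaquette is implied. Integrating over the time of the last update gives $\mathbb E|X_s\setminus\xi_s|=o(N)$ at $s=3\ln N$. From then on no plaquette is implied, because $\xi_s$ stays $\eta$-loopless, and every update leaves its plaquette in agreement. By time $5\ln N$ we have $X_s=\xi_s$ with probability $1-o(1)$. All copies of HB lie between these two sets, which proves (i).

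The remaining case is the *low-temperature* regime $t>t_{cr}$. We shall show that every nearly stationary law is close to equilibrium. Nearly stationary laws were studied systematically in [17]. For a density $f\ge0$ with respect to $\phi$, put
$$\mathcal D(f)=\sum_e\mathbb E_\phi|f(\omega\,\triangle\,e)-f(\omega)| .$$
We prove that there is a constant $\kappa$ such that w.h.p., uniformly in $f$,
$$\mathcal D(f)\le N^{-\kappa}\quad\Longrightarrow\quad\mathbb E_\phi|f-1|=o(1).\tag{11}$$
The normalized indicator of a set of measure at most $1/2$ has $\mathbb E_\phi|f-1|\ge1$. So (11) bounds the conductance below by $cN^{-\kappa}$, and Cheeger's inequality gives (iii).

Let $h(\sigma)=\mathbb E[f|\sigma]$, and let $\sigma^Q$ be $\sigma$ with the spins in $Q$ flipped. Then
$$\mathbb E|f-h|\le\mathcal D(f),\qquad \mathbb E_\mu|h(\sigma^Q)-h(\sigma)|\le C^{|Q|}\mathcal D(f).\tag{12}$$
For the first bound, resample the bonds one at a time given $\sigma$. For the second, note that changing one bond or one spin changes probabilities by a bounded factor. If $E_i$ is the set of plaquettes at $i$, the function $\mathbb E[f(\omega\setminus E_i)|\sigma]$ does not depend on $\sigma_i$ and is within $C\mathcal D(f)$ of $h$ in $L^1$. This treats one spin, and telescoping treats $Q$.

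Next we describe the defects of the crystal. Let $S$ be the set of down spins, and $E_2(S)$ the set of plaquettes with at least two spins in $S$. Exactly $d|S|-2|E_2(S)|$ plaquettes are violated. With $g=q^{-2}-1$, the weight of $S$ is therefore
$$\sum_{B\subseteq E_2(S)}q^{d|S|}g^{|B|}.$$
Call the elements of $B$ *links*, and let $\hat\mu$ be the resulting law of $(S,B)$. The links divide $S$ into connected *polymers* $\gamma=(S_\gamma,B_\gamma)$, of size $|S_\gamma|$ and weight $w_\gamma=q^{d|S_\gamma|}g^{|B_\gamma|}$. The support $\bar\gamma$ consists of $S_\gamma$ and all spins of the links. Two polymers are compatible if neither has a down spin in the support of the other. Thus $\hat\mu$ is a hard-core gas of polymers.

**Lemma 4.** *Let $t>t_{cr}$ and assume (9). Then $q^{d-2}\le0.035$, and there are numbers $b_s\ge0$ with $\sum_s1.4^sb_s\le5.3\,q^d$ and the following property. The polymers of size $s\le\epsilon N$ whose support contains a given spin have total weight at most $b_s\,q^{-2-2\delta s}$. On the Husimi tree the bound is $b_s$, for every $s$.*

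*Proof.* We first check that $q^{d-2}\le0.035$ and $kgq^d\le1/8$. Both quantities decrease in $t$ for $t\ge2.75/d$, since there $q^2\le e^{-11/d}\le1-2/d$. By (6) we may take $t=2.75/d$. For $d=4,5,6$ the first quantity is below $0.0343$, $0.025$, $0.020$, and the second is below $0.100$, $0.090$, $0.083$. For $d\ge7$, use $q^d\le e^{-5.5}$ and $g=4t/(1-t)^2$ to get the bounds $0.020$ and $0.122$.

Explore a polymer breadth first from the given spin, keeping a link only when it reaches new down spins. If the given spin is up, start from the two down spins of a link containing it. The result lifts injectively to a polymer on the Husimi tree. Let $b_s$ be the total weight of these tree polymers. By (9), at most $1+\delta s$ plaquettes of $E_2(S_\gamma)$ have not been kept. Summing over their states costs a factor $1+g=q^{-2}$ for each.

With an extra factor $1.4$ per down spin, the generating function of a branch is the least fixed point of
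$$y\mapsto1.4\,q^d\big(1+g(2y+y^2)\big)^k .$$
At $y=3q^d\le0.0123$ we have $kg(2y+y^2)\le0.755$, and $1.4\,e^{0.755}<3$. The fixed point is thus at most $3q^d$. For this $y$, a down root contributes at most $y(1+0.755/3)$ and an up root at most $dgy^2\le y/2$. The sum is below $5.3\,q^d$. ∎

Fix a small $\delta$, depending on $k$ and $\beta$, and the corresponding $\epsilon$ in (9). Put $L=\lceil10\ln N\rceil$. Let $f$ satisfy the hypothesis of (11), and let $P_f$ be the law $h\hat\mu$. We exclude extensive polymers, then polymers larger than $L$, and finally show that $h$ is nearly constant.

*Step 1: with $P_f$-probability $1-o(1)$, no polymer is larger than $\epsilon N$.* Running HB for time $2\ln N$ changes the law $f\phi$ by $o(1)$. So $\omega\sim f\phi$ can be coupled to contain, with probability $1-o(1)$, a percolation $\xi$ of density $t$. As in the pairwise case [9], this percolation supplies a boundary condition.

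Let $\Lambda$ be the set of plaquettes of a tree-like ball of fixed radius $R$. Resampling the bonds in $\Lambda$ changes $f\phi$ by $O(\mathcal D(f))$. Afterwards, given $\omega\setminus\Lambda$, the spins form a ferromagnet with coupling $\beta$ on $\Lambda$ and infinite coupling on $\omega\setminus\Lambda$. Up to $o(1)$, each correlation in the ball therefore lies between two values for the tree $\Lambda$ alone. For the upper value, all boundary spins are pinned to $+1$. For the lower value, only those frozen by $\xi\setminus\Lambda$ are pinned, and we average over $\xi$.

Average also over the hypergraph. The outer bonds of the boundary spins attach to uniformly random unused half-edges of the percolation away from the ball. By Lemma 1(b), the pins asymptotically dominate independent pins of density $1-(1-t\alpha^2)^k=\alpha$, where $\alpha=\alpha(t)$.

With such pins, (7) bounds the cavity magnetization at height $n$ from below by a variable $z_n$. Here $z_0$ is Bernoulli with mean $\alpha$, and $z_{n+1}=1-\prod_{j=1}^k(1-tz_{n,j}z'_{n,j})$ in terms of independent copies of $z_n$. The mean stays equal to $\alpha$, and the second moment evolves by
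$$v\mapsto2\alpha-1+(1-2t\alpha^2+t^2v^2)^k .$$
This map is increasing and convex, fixes $\alpha^2$, and sends $\alpha$ strictly below $\alpha$. Hence $z_n\to\alpha$ in $L^2$. By (7), $F(\alpha)>\alpha$, so further iterations of $F$ carry a neighbourhood of $\alpha$ to $x_*$. Both boundary conditions therefore produce the plus state as $R\to\infty$.

The two bounds do not depend on $f$, and their difference is nonnegative. By Markov's inequality, w.h.p. the local law under $P_f$ around a typical spin tends to the plus state, uniformly in $f$. Whether a spin is a down spin of a polymer larger than $\ell$ is a local event. In the plus state it has probability at most $\sum_{s>\ell}b_s$, because in finite volume a polymer occurs with probability at most its weight. Letting $\ell\to\infty$ completes the step.

*Step 2: with $P_f$-probability $1-o(1)$, no polymer is larger than $L$.* Consider a polymer of size $n\in(L,\epsilon N]$, and join the down spins of each link by a path. This gives a connected multigraph of degree at most $2d$, with at most $(1+\delta)n$ edges.

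A tree of degree at most $2d$ with more than $2dL$ vertices has an edge with at least $L$ vertices on each side. A spanning tree can thus be cut into connected pieces of sizes between $L$ and $2dL$. At most $\delta n+n/L$ edges of the multigraph join different pieces. So some piece $Q$ has at most $3\delta|Q|$ links that meet it in exactly one spin. The other links meeting $Q$ make it a polymer.

Fix such a set $Q$ and the set $B_Q$ of all links meeting it. The map $(S,B)\mapsto(S\setminus Q,B\setminus B_Q)$ is injective on the configurations in which this pair occurs. By (12), their $P_f$-probability is at most $q^{d|Q|}g^{|B_Q|}+C^{|Q|}\mathcal D(f)$. There are at most $NC^L$ pairs, so the error terms sum to $o(1)$ when $\kappa$ is large. For small $\delta$, Lemma 4 bounds the sum of the main terms by
$$N\sum_{s\ge L}b_s\,q^{-2-2\delta s}\sum_{j\le3\delta s}\binom{ds}jg^j\ \le\ CN\sum_{s\ge L}1.3^{-s}=o(1).$$

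*Step 3: $h$ is nearly constant.* Let $\mathcal G$ be the event that all polymers have size at most $L$. Steps 1 and 2, applied to $f$ and to the constant density, show that $P_f(\mathcal G)$ and $\hat\mu(\mathcal G)$ are $1-o(1)$.

On $\mathcal G$ we use the polymer dynamics of [18]. Each polymer dies at rate one, and a compatible polymer $\gamma$ of size at most $L$ is born at rate $w_\gamma$. This dynamics is reversible for $\hat\mu(\cdot|\mathcal G)$. By (9), $|\bar\gamma|\le(2+\delta)|S_\gamma|$. For small $\delta$ and every spin $i$, Lemma 4 gives
$$\sum_{\gamma:\,i\in\bar\gamma}w_\gamma|\bar\gamma|\le5.3\,q^{d-2}\max_{s\ge1}\,(2+\delta)s\,(1.4\,q^{2\delta})^{-s}\le5.3\times0.035\times2.3<\tfrac12 .$$

Couple two copies by common clocks, and give a polymer present in only one copy the cost $|\bar\gamma|$. Each discrepancy dies at rate one. A new one can arise only if its support meets that of an existing one. The expected total cost thus decays at rate at least $1/2$, starting from at most $6N$. The semigroup $P_s$ is therefore mixed up to $o(1)$ at time $s=5\ln N$.

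In $L^1(\hat\mu(\cdot|\mathcal G))$, the generator $\mathcal L$ satisfies $\|\mathcal Lh\|_1\le NC^L\mathcal D(f)$. This follows from reversibility and (12), summed over connected sets $Q$ of size at most $L$. If $\bar h=1+o(1)$ is the mean of $h$ on $\mathcal G$, then for large $\kappa$
$$\|h-\bar h\|_1\le s\|\mathcal Lh\|_1+\|P_sh-\bar h\|_1=o(1).$$
The complement of $\mathcal G$ is negligible under both $P_f$ and $\hat\mu$, so $\mathbb E_\mu|h-1|=o(1)$. The first bound in (12) now gives (11), and the theorem is proved. ∎

The cluster dynamics is not told where the crystal is. If the ground state is hidden by a gauge transformation $J_{ijk}=\tau_i\tau_j\tau_k$, the bond process is unchanged. The liquid loses stability because, beyond density $t_{cr}$, the bonds determine a finite fraction of the spins. In the absence of frustration, the values they determine must be those of the crystal. Melting is the reverse process, and for $k=3$ it occurs while Lemma 3(a) still protects the crystal against single spin flips.

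We have not treated the two threshold temperatures themselves, and the exponent in (iii) is presumably far from optimal. For the fluctuating-connectivity ensemble of [3], with $\gamma N$ plaquettes, the same mechanism suggests the spinodal line $\gamma\tanh\beta\simeq0.918$. Our proof does not cover that case.

Whether a mean-field liquid can be cooled to its glass transition thus depends on the dynamics, even among efficient dynamics that obey detailed balance. In the simulations of [3], the liquid with $k=3$ survives under spin flips until it vitrifies at $T_c$. Under cluster moves it is metastable only down to $T_{cr}>T_c$, as in Kauzmann's proposal.
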